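\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\K{\mathbf{K}}
\def\B{\mathbf{B}}
\def\G{\mathbf{G}}
\def\L{\mathbf{L}}
\def\P{\mathbf{P}}
\def\V{\mathbf{V}}
\def\a{\mathbf{a}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\vol{{\rm vol}}

\begin{document}
\title[Deterministic volume approximation]{Deterministic volume approximation for polynomial sublevel sets and polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The objective function of Lasserre's generalized L\"owner-John problem is the volume of $\{\x\in\R^n:g(\x)\leq1\}$, where $g$ is a form of even degree $d$. Its computational complexity was left open. We show that for convex $g$, and fixed $d$ and $\delta>0$, this volume can be approximated within a factor $(1+\delta)^n$ in deterministic polynomial time. Without convexity there is a sharp threshold: the problem stays easy while the extreme values of $g$ on the sphere have ratio at most $d/(d-2)$, and is hard for every larger ratio. We next show that the mere existence of a low-degree polynomial approximation makes the volume of a convex body accessible. In particular, the volume of any polytope with $m$ given facets can be approximated within $(1+\delta)^n$ in deterministic time $\exp((\delta^{-1}\log nm)^{O(1)})$, whereas the general deterministic algorithms for this accuracy are exponential in $n$. The same holds for spectrahedra and for sets defined by convex polynomial inequalities of bounded degree. The algorithms solve a convex optimization problem over polynomial maps of a Gaussian vector.
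\end{abstract}

\maketitle

\section{Introduction}

Computing the volume of a convex body $\K\subset\R^n$ is the standard example of a task for which randomness helps. The randomized algorithm of Dyer, Frieze and Kannan \cite{dfk} reaches any relative accuracy in polynomial time. Deterministic algorithms have done much worse, even for the modest goal of finding $\vol(\K)^{1/n}$ within $1+\delta$, that is, the volume within $(1+\delta)^n$. For instance:

$\bullet$ For {\it bodies given by an oracle}, this goal requires exponentially many queries; see Elekes \cite{elekes} and B\'ar\'any and F\"uredi \cite{bf}. It is reached in time $(1/\delta)^{O(n)}$ by Dadush and Vempala \cite{dv} and Dadush \cite{dadush}.

$\bullet$ For {\it polytopes} with $m$ facets, exact computation is \#P-hard \cite{df}. Barvinok and Rudelson \cite{br} obtain a factor $C^{m-n}$ in polynomial time. Accurate deterministic schemes exist for special families attached to graphs of bounded degree; see e.g. Gamarnik and Smedira \cite{gs} and Bencs and Regts \cite{bencs}.

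$\bullet$ For {\it semi-algebraic sets}, there are convergent hierarchies of semidefinite or eigenvalue problems; see Henrion et al. \cite{hls}, Lasserre \cite{las19} and, for rates, Henrion and Lasserre \cite{hl}. They are not known to reach the above goal in time polynomial in $n$.

\subsection*{A more specific volume problem}
Lasserre \cite{las} generalized the L\"owner-John ellipsoid by minimizing the volume of $\G_1=\{\x:g(\x)\leq1\}$ over the forms $g$ of degree $d$ for which $\G_1$ contains a given set. He proved that this problem, called $\P_0$, is convex. He also pointed out that evaluating its objective function is a main obstacle to solving it, and left open the complexity of that evaluation. We consider his question and its non homogeneous counterpart.

\medskip
{\em $\V_0$: Given a positive definite form $g$ of even degree $d$ in $n$ variables, approximate $\vol(\G_1)$.}

\medskip
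{\em $\V$: Given a convex body $\K\subset\R^n$ defined by convex polynomial inequalities, or by a Linear Matrix Inequality (LMI), approximate $\vol(\K)$.}

\subsection*{Contribution} We obtain the following answers.

- (a) For convex $g$ and fixed $d,\delta$, problem $\V_0$ is solved within $(1+\delta)^n$ in deterministic polynomial time. So is the SOS-convex variant of $\P_0$ for a finite set of points.

- (b) In terms of the ratio $\max g/\min g$ on the unit sphere, $\V_0$ passes from easy to hard exactly at $d/(d-2)$.

- (c) Problem $\V$ is solved within $(1+\delta)^n$ in deterministic quasi-polynomial time, for bounded degree and fixed $\delta$.

For general polytopes we know of no earlier deterministic algorithm that reaches this accuracy in subexponential time. The reason behind (c) is that the oracle lower bound does not apply to bodies that are {\it close to} a polynomial sublevel set of low degree. The algorithm never sees the polynomial, which is needed only in the analysis. Thus the approximating sets of \cite{las} control the deterministic complexity of the volume of the bodies that they approximate.

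\subsection*{On the computational side}
We express $-\log\vol(\K)$, up to a known constant, as the least energy needed to steer a Gaussian random walk into $\K$. This is a discrete form of the variational formulas of Bou\'e and Dupuis \cite{bd} and Lehec \cite{lehec}. Our main observation is that, when $\K$ is convex, smoothing the steering rule keeps it feasible at almost no cost. One may therefore restrict to rules that are polynomials of low degree.

In (c) we must also replace the Gaussian vector by a finite sample. We use the generator of Kane \cite{kane}, and our analysis of it adapts ideas of O'Donnell et al. \cite{ost} and Kelley and Meka \cite{km}. Their bounds depend polynomially on the inverse error, whereas for one inequality we need a logarithmic dependence, so we give a complete proof. The exponents are large, and we make no claim of practical efficiency.

\section{Notation, definitions and preliminary results}

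\subsection{Notation and definitions}
Throughout, $n\geq2$, $\vert\cdot\vert$ is the Euclidean norm of a vector or a tensor, and $\B$ is the unit ball of $\R^n$. The letters $C,c$ denote positive absolute constants, and $C_d$ a constant depending only on $d$; their values may change. For a form $g$ of degree $d$ with $\vol(\G_1)<\infty$ one has \cite[Theorem 2.2]{las}
\begin{equation}\label{laplace}
\int_{\R^n}\exp(-tg)\,d\x\,=\,\Gamma(1+n/d)\,t^{-n/d}\,\vol(\G_1),\qquad t>0.
\end{equation}

\subsection*{Hermite expansions}
Let $\gamma$ be a standard Gaussian vector, and let $\Pi_j$ be the projection on the $j$-th Hermite chaos, acting coordinatewise on vector-valued functions. Put $T_\rho=\sum_j\rho^j\Pi_j$. For $0\leq\rho\leq1$ one has $T_\rho F(\x)=\E F(\rho\x+\sqrt{1-\rho^2}\,\gamma)$. For a polynomial $F$ with values in a Euclidean space, and $p\geq2$,
\begin{equation}\label{hyper}
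\Vert\Pi_jF\Vert_2^2=\frac{\vert\E\nabla^jF(\gamma)\vert^2}{j!},\qquad
\Vert\Pi_jF\Vert_p\leq p^{j/2}\,\Vert\Pi_jF\Vert_2;
\end{equation}
see e.g. Janson \cite{janson}.

\subsection*{Model of computation}
A convex body is given by a separation oracle, together with an inner and an outer ball. For a polytope these are obtained by linear programming. Running times omit a factor polynomial in the size of the input. We use two consequences of the ellipsoid method \cite{gls}.

(E1) In polynomial time one finds an affine change of variables, linear if $\K=-\K$, after which $\B\subset\K\subset2n^2\B$.

(E2) Suppose that the feasible points of cost at most $t$ of a convex program contain a ball of radius $r_0$, inside a known ball of radius $R_0$. Then one finds such a point, without knowing $t$, in time polynomial in the size of the program and in $\log(R_0/r_0)$.

\subsection{Some preliminary results}
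Fix $0<\epsilon\leq1/10$ and an integer $\ell\geq1$. Put $\theta=1-\epsilon$ and $\sigma^2=\sum_{j=0}^{\ell-1}\theta^{2j}\in[1,1/\epsilon]$. Let $\gamma_0,\ldots,\gamma_\ell$ be independent standard Gaussian vectors of $\R^n$.

A {\it control} is a square integrable $w=(w_0,\ldots,w_{\ell-1})$, where $w_j\in\R^n$ is a function of $\gamma_0,\ldots,\gamma_j$ only. Define
\[
J(w)=\frac12\,\E\vert w\vert^2,\qquad
Q_w=\sum_{j=0}^{\ell-1}\theta^j(\gamma_j+w_j),\qquad
X_w=Q_w+\theta^\ell\gamma_\ell .
\]
So $Q_w$ is a function on $\R^{n\ell}$. For a set $\L$ of finite positive volume let
\[
I(\L)\,=\,\frac n2\log(2\pi\sigma^2)-\log\vol(\L).
\]
Our task is to compute $I(\K)$ within $C\delta n$. First, every control gives a lower bound on the volume.

\begin{lemma}\label{sound}
Let $w$ be a polynomial control.

{\rm (a)} $\Pr(X_w\in\L)\,I(\L)\leq\theta^{-2}J(w)+\log2$ for every convex body $\L$.

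{\rm (b)} For every form $g$ of degree $d$ with $\vol(\G_1)<\infty$,
\[
I(\G_1)\,\leq\,\theta^{-2}J(w)+\frac nd\log\E g(X_w)+C\log(n+1).
\]
\end{lemma}
\begin{proof}
Delay the control by one step. With $w_{-1}=0$,
\[
X_w=\sum_{j=0}^\ell\theta^j(\gamma_j+\theta^{-1}w_{j-1}).
\]
Given the preceding ones, each vector $\gamma_j+\theta^{-1}w_{j-1}$ is a translated standard Gaussian. By the chain rule, their joint law has relative entropy $\theta^{-2}J(w)$ with respect to the standard Gaussian law. Hence the law of $X_w$ has relative entropy at most $\theta^{-2}J(w)$ with respect to the law $\mathcal{N}$ of $\sum_{j\leq\ell}\theta^j\gamma_j$. Gibbs' inequality gives
\[
\E\psi(X_w)\,\leq\,\theta^{-2}J(w)+\log\int\exp(\psi)\,d\mathcal{N}.
\]
The density of $\mathcal{N}$ is at most $(2\pi\sigma^2)^{-n/2}$. For (a) take $\psi=I(\L)1_\L$, so that the integral is at most $2$. For (b) take $\psi=-tg$ with $t=n/(d\,\E g(X_w))$, and use (\ref{laplace}) and Stirling's formula.
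\end{proof}

\begin{lemma}\label{exist}
{\rm (a)} If $\L\subset\sqrt{\delta n}\,\B$ is a convex body, then some control $w$ satisfies $Q_w\in\L$ almost surely and $0\leq J(w)\leq I(\L)+\delta n$.

{\rm (b)} Let $U=\sum_{j=0}^ku_j\Pi_j$ with $u_1=1$. For every control $w$, $Uw$ is a polynomial control of degree at most $k$, and
\[
Q_{Uw}=UQ_w,\qquad J(Uw)\leq\max_ju_j^2\,J(w).
\]
\end{lemma}
\begin{proof}
(a) Condition the standard Gaussian law of $\R^{n\ell}$ on the event $\sum_{j<\ell}\theta^j\gamma_j\in\L$. The relative entropy of the conditioned law is minus the logarithm of the probability of this event, which is at most $I(\L)+\delta n$. Let $S$ be the increasing triangular map that transports the Gaussian law to the conditioned law. Talagrand's inequality \cite{talagrand}, in its triangular form \cite{bkm}, states that $\frac12\E\vert S(\gamma)-\gamma\vert^2$ is at most this relative entropy. Take $w=S(\gamma)-\gamma$.

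(b) If a function does not depend on some variables, neither do its Hermite components. Moreover $U$ fixes linear forms, and the $\Pi_j$ are mutually orthogonal.
\end{proof}

If $g$ is a positive definite convex form then $g^{1/d}$ is a norm, and so is $\Vert F\Vert_g:=(\E g(F(\gamma)))^{1/d}$. For this norm one can truncate at a degree that does not depend on the dimension. Related consequences of Pisier's theorem appear in Mendel and Naor \cite{mn}.

\begin{lemma}\label{mult}
For every $d$ and $\epsilon$ there is $U=\sum_{j=0}^ku_j\Pi_j$, with $u_1=1$ and $\vert u_j\vert\leq1+\epsilon$, such that $\Vert UF\Vert_g\leq(1+\epsilon)\Vert F\Vert_g$ for all $F:\R^N\to\R^n$, all positive definite convex forms $g$ of degree $d$, and all $n,N$.
\end{lemma}
\begin{proof}
The polynomial $\varphi(t)=g(\x+t\y)+g(\x-t\y)-2g(\x)$ is even and convex, so $0\leq\varphi\leq\varphi(1)$ on $[-1,1]$. Chebyshev's bound on its leading coefficient gives
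\[
g(\x+\y)+g(\x-\y)\,\geq\,2g(\x)+2^{2-d}g(\y).
\]
Thus $g^{1/d}$ is uniformly convex, with a modulus depending only on $d$.

We now use the following theorem of Pisier \cite[Remark 1.8]{pisier}; see also Xu \cite{xu}. On the $L_d$ space with values in a uniformly convex space, the semigroup $t\mapsto T_{\exp(-t)}$ has a bounded holomorphic extension to a sector about the positive axis, with angle and bound depending only on $d$ and on the modulus. The image of this sector under $t\mapsto\exp(-t)$ contains a punctured disc about $0$. So $\rho\mapsto T_\rho$ is holomorphic and bounded by $C_d$ on a complex neighborhood of $[0,1)$ that depends only on $d$.

Let $\rho_0=1-\epsilon/4$. In this neighborhood take an open rectangle that contains $[0,\rho_0]$ and is symmetric about the real axis. Let $\chi$ map the unit disc conformally onto it, with $\chi(0)=0$ and $\chi'(0)>0$. Then $T_{\chi(\omega)}=\sum_iA_i\omega^i$, where $\Vert A_i\Vert\leq C_d$ and $A_i$ is a real combination of $\Pi_0,\ldots,\Pi_i$. At $\omega=\chi^{-1}(\rho_0)$ the partial sums converge in norm to the contraction $T_{\rho_0}$, uniformly in $g,n,N$. Divide a sufficiently long partial sum by its coefficient of $\Pi_1$, which tends to $\rho_0$. The resulting operator $U$ has norm at most $1+\epsilon$, and the $u_j$ are eigenvalues of $U$.
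\end{proof}

\section{Main result}

We begin with problem $\V_0$, and with the bodies that its sublevel sets approximate.

\begin{thm}\label{main}
Let $d$ be even and $0<\delta\leq1/30$.

{\rm (a)} Let $\K=-\K\subset\R^n$ be a convex body given by an oracle. Suppose that $\K\subset\G_1\subset(1+\delta)\K$ for some form $g$ of degree $d$, which is neither known nor assumed convex. Then $\vol(\K)$ can be approximated within a factor $\exp(C\delta n)$ in deterministic time $\exp((d\,\delta^{-1}\log n)^C)$.

{\rm (b)} Fix $d$ and $\delta$. Given a positive definite convex form $g$ of degree $d$ with rational coefficients, $\vol(\G_1)$ can be approximated within a factor $(1+\delta)^n$ in deterministic polynomial time.
\end{thm}

The results of this section and the next are proved in \S\ref{proofs}. An exponential dependence on $d$ cannot be avoided in (a). Indeed, for fixed $\delta$ every symmetric body satisfies the hypothesis with $d=O(n)$, by Barvinok \cite{barvinok}, and for small $\delta$ the oracle lower bound then applies.

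A form is {\it SOS-convex} if $\z^T\nabla^2g(\x)\z$ is a sum of squares. The restriction of $\P_0$ to such forms was suggested in \cite[\S5]{las}.

\begin{corollary}\label{lj}
Fix $d$ and $\delta$. Given finitely many rational points that span $\R^n$, one can find in deterministic polynomial time an SOS-convex form of degree $d$ whose set $\G_1$ contains them, and whose volume is within $(1+\delta)^n$ of the infimum over all such forms.
\end{corollary}

\subsection{On non convex forms}
Let $\kappa(g)=\max_{\vert\x\vert=1}g/\min_{\vert\x\vert=1}g$.

\begin{thm}\label{threshold}
Fix an even $d\geq4$ and $\kappa\geq1$, and restrict $\V_0$ to the forms with $\kappa(g)\leq\kappa$.

{\rm (a)} If $\kappa\leq d/(d-2)$, then the factor $(1+\delta)^n$ is reached in deterministic polynomial time for every fixed $\delta>0$, and there is a fully polynomial randomized approximation scheme.

{\rm (b)} If $\kappa>d/(d-2)$, then reaching the factor $\exp(n^{1-\alpha})$ is NP-hard for every fixed $0<\alpha<1$. Under the Exponential Time Hypothesis, there is moreover $\delta_0>0$ such that no deterministic polynomial time algorithm reaches $(1+\delta_0)^n$.
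\end{thm}

\section{The general case}

We now turn to problem $\V$, in which $\K$ has no center of symmetry.

\begin{thm}\label{general}
Let $0<\delta\leq1$, and let $\K\subset\R^n$ be a convex body with rational data, of one of the following types:

{\rm (a)} $\K=\{\x:g_i(\x)\leq0,\ i=1,\ldots,m\}$, where the $g_i$ are convex polynomials of degree at most $d$;

{\rm (b)} $\K=\{\x:S(\x)\succeq0\}$, where $S$ is an affine symmetric $m\times m$ matrix, in which case we put $d=1$.

Then $\vol(\K)$ can be approximated within a factor $(1+\delta)^n$ in deterministic time $\exp\big((d\,\delta^{-1}\log(2nm))^C\big)$.
\end{thm}

Polytopes are the case $d=1$ of (a). As in problem $\P$ of \cite{las}, a center $\a$ is an additional unknown. Here, however, it enters the program in a convex way.

\section*{Example}
A partial order on $n$ elements has $n!\,\vol(\K)$ linear extensions, where $\K$ is its order polytope, which has $O(n^2)$ facets \cite{stanley}. The entropy bounds of Kahn and Kim \cite{kk} give this number within ${\rm e}^n$. Theorem \ref{general} gives it within $(1+\delta)^n$ in deterministic time $\exp((\delta^{-1}\log n)^{O(1)})$.

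\section{A computational procedure}

The procedure minimizes $J(w)$ over polynomial controls such that $Q_w$ nearly lies in $\K$. To impose this constraint we replace $\gamma$ by a finite sample.

\subsection{Concerning the Gaussian integrals}

\begin{proposition}\label{sample}
Let $N,D\geq1$ and $0<\zeta\leq\epsilon\leq1/10$. In deterministic time $\exp((D\epsilon^{-1}\log(N/\zeta))^C)$ one can list the values and probabilities, all rational, of a random vector $Y\in\R^N$ with the same moments as $\gamma$ up to order $2D$, such that for every polynomial $P$ of degree at most $D$:
\begin{eqnarray}
\Pr(\vert P(Y)\vert\geq1/\zeta)&\leq&32D\,\Pr(\vert P(\gamma)\vert>1)+6\zeta,\label{s1}\\
\Pr(\vert P(\gamma)\vert\geq1/\zeta)&\leq&\Pr(\vert P(Y)\vert>1)+C\epsilon.\label{s2}
\end{eqnarray}
\end{proposition}

This is proved in \S\ref{proofsample}.

\subsection{A numerical scheme}
Call a convex body $\L\ni0$ {\it $(d,\delta)$-algebraic} if some polynomial $g$ of degree at most $d$ satisfies
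\begin{equation}\label{alg}
\vert g\vert\leq1\ \mbox{ on }\L,\qquad\vert g\vert\geq2\ \mbox{ outside }(1+\delta)\L.
\end{equation}
Let $\mathcal{K}\subset\R^p\times\R^n$, with $0\leq p\leq n$, be a convex body given by an oracle, and let $\L_\a=\{\x:(\a,\x)\in\mathcal{K}\}$. Put $r=1/(8n^3)$.

\begin{thm}\label{scheme}
Let $1/n\leq\delta\leq1/10$. Suppose that every nonempty fiber $\L_\a$ is $(d,\delta)$-algebraic and satisfies $r\B\subset\L_\a\subset\B$. Then $\max_\a\vol(\L_\a)$ can be approximated within $\exp(C\delta n)$ in deterministic time $\exp((d\,\delta^{-1}\log n)^C)$.
\end{thm}
\begin{proof}
Put
\[
\epsilon=\frac{\delta}{\lceil\log n\rceil},\quad\eta=\epsilon\delta r,\quad
\zeta=\frac{\eta^2}{200n},\quad\nu=\lceil\log_2(1/\zeta)\rceil,\quad\beta=(1+3\delta)(1+\delta).
\]
Let $\ell$ and $k$ be the least positive integers such that
\[
\theta^\ell\sqrt n\leq\eta,\qquad32\,d\nu k\,\theta^{2k}\leq\zeta(\delta r)^2 .
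\]
Both are $O(\epsilon^{-1}\log(nd))$. Take $Y$ from Proposition \ref{sample} with $N=n\ell$ and $D=d\nu k$, and consider the convex program
\begin{equation}\label{prog}
\begin{array}{rl}
\displaystyle\min_{w,\a,(\z_\y)}&J(w)\\
\mbox{s.t.}&w\mbox{ is a polynomial control of degree at most }k,\\
&(\a,\z_\y)\in\mathcal{K}\quad\mbox{for every value $\y$ of $Y$},\\
&\E\,\Vert Q_w(Y)-\beta\z_Y\Vert_1\leq\eta,
\end{array}
\end{equation}
where $\Vert\cdot\Vert_1$ is the $\ell_1$-norm of $\R^n$. Its size is within the stated bound. Let $I^*=\min_\a I(\L_\a)$. Since $r\B\subset\L_\a\subset\B$, we have $\vert I(\L_\a)\vert\leq Cn\log n$, and so
\begin{equation}\label{small}
\epsilon\,\vert I(\L_\a)\vert\,\leq\,C\delta n .
\end{equation}

{\it There is a feasible point of cost at most $I^*+C\delta n$.} Let $\L=\L_\a$ attain $I^*$, and let $w$ be as in Lemma \ref{exist}(a). Put $U=\sum_{j\leq k}\theta^{j-1}\Pi_j$ and $Q=Q_{Uw}$. By Lemma \ref{exist}(b) and (\ref{small}), $J(Uw)\leq I^*+C\delta n$. Since $\L$ is convex and $T_\theta$ is an average, $T_\theta Q_w$ takes its values in $\L$. Since $\vert Q_w\vert\leq1$,
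\[
\Vert Q-\theta^{-1}T_\theta Q_w\Vert_2\leq\theta^k,\qquad\Vert Q\Vert_2\leq2 .
\]
Hence $Q(\gamma)\in\theta^{-1}\L+\delta r\B\subset(1+3\delta)\L$, except with probability at most $\theta^{2k}/(\delta r)^2$.

Apply (\ref{s1}) to $P=g(Q/(1+3\delta))^\nu$, with $g$ as in (\ref{alg}). This gives $\Pr(Q(Y)\notin\beta\L)\leq7\zeta$. Put $\z_\y=Q(\y)/\beta$ if this point lies in $\L$, and $\z_\y=0$ otherwise. By Cauchy--Schwarz and the matching of moments,
\[
\E\,\Vert Q(Y)-\beta\z_Y\Vert_1\,\leq\,2\sqrt{7n\zeta}\,\leq\,\eta/2 .
\]
This proves the claim, with slack in the last constraint. Moving the points $(\a,\z_\y)$ slightly toward the center of the inner ball of $\mathcal{K}$ provides the ball required in (E2). So we can compute a feasible point of cost at most $I^*+C\delta n$.

{\it Every feasible point has cost at least $I^*-C\delta n$.} By Markov's inequality, $Q_w(Y)\in\beta\L_\a+\delta r\B\subset(\beta+\delta)\L_\a$ with probability at least $1-\epsilon$. Apply (\ref{s2}) to $P=g(Q_w/(\beta+\delta))^\nu$, where $g$ now belongs to $\L_\a$. We obtain $Q_w(\gamma)\in(1+\delta)(\beta+\delta)\L_\a$ with probability at least $1-C\epsilon$. Also $\theta^\ell\gamma_\ell\in\delta r\B$ with probability at least $1-\epsilon$. Therefore
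\[
\Pr\big(X_w\in(1+C\delta)\L_\a\big)\,\geq\,1-C\epsilon .
\]
Lemma \ref{sound}(a), together with (\ref{small}) and $\delta n\geq1$, yields $J(w)\geq I(\L_\a)-C\delta n$.

The algorithm returns $(2\pi\sigma^2)^{n/2}\exp(-J(w))$.
\end{proof}

\section{Conclusion}

The volume of a convex body can be approximated within $(1+\delta)^n$ without randomness, at a cost governed by the degree of a polynomial that approximates the body. This gives polynomial time for convex forms of fixed degree, and quasi-polynomial time for polytopes and spectrahedra. For general forms, tractability ends exactly where the ratio $\kappa(g)$ ceases to guarantee convexity. We do not obtain polynomial time for polytopes, nor the factor $1+\delta$ that randomized algorithms reach.

\section{Appendix}\label{proofs}

\subsection{Proof of Proposition \ref{sample}}\label{proofsample}
We may assume $P\neq0$. Let $s=c\,\epsilon^2/D^4$ with $c$ small, and put
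\[
F(\x)=\big(s^j\nabla^jP(\x)\big)_{j=0}^D,\qquad M=\vert F\vert^2\geq P^2 .
\]

{\it Step 1: the size of $M$ at a Gaussian point.} We claim that
\begin{equation}\label{Mbound}
\Pr(M(\gamma)>2)\leq16D\Pr(\vert P(\gamma)\vert>1),\quad
\Pr\big(M(\gamma)>(1+\epsilon)P(\gamma)^2\big)\leq C\epsilon .
\end{equation}
Let $\x,\y$ be independent standard Gaussian vectors, and put $f(t)=P(\x\cos t+\y\sin t)$. This is a stationary random trigonometric polynomial of degree at most $D$.

For fixed $\x$ and $j\geq1$, $f^{(j)}(0)$ is a polynomial in $\y$ of degree at most $j$, with top part $\nabla^jP(\x)[\y,\ldots,\y]$. By (\ref{hyper}) its $L_2$-norm is at least $\vert\nabla^jP(\x)\vert$. The inequality of Carbery and Wright \cite{cw} states that $\Pr(\vert h(\gamma)\vert\leq\alpha\Vert h\Vert_2)\leq Cj\alpha^{1/j}$ for every nonzero polynomial $h$ of degree at most $j$. Hence
\begin{equation}\label{median}
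{\Pr}_\y\big(\vert f^{(j)}(0)\vert\leq b\big)\geq\tfrac12\quad\Longrightarrow\quad\vert\nabla^jP(\x)\vert\leq(Cj)^j\,b .
\end{equation}

Suppose that $\vert f\vert\leq1$ at the $8D$ multiples of $\pi/(4D)$. Bernstein's inequality gives $\Vert f\Vert_\infty\leq1+\frac\pi8\Vert f\Vert_\infty$. Hence $\Vert f\Vert_\infty\leq2$ and $\vert f^{(j)}(0)\vert\leq2D^j$ for all $j$. The supposition fails with probability at most $8D\Pr(\vert P(\gamma)\vert>1)$. So, outside a set of points $\x$ of at most twice that probability, it holds with conditional probability at least $1/2$. For such $\x$ we have $\vert P(\x)\vert\leq1$ and, by (\ref{median}), $\vert\nabla^jP(\x)\vert\leq2(CD^2)^j$ for $1\leq j\leq D$. This gives the first bound in (\ref{Mbound}).

Next write $f(t)={\rm e}^{-iDt}h({\rm e}^{it})$ with $\deg h\leq2D$; almost surely $h\neq0$. For all real $t$ outside a fraction $C\epsilon$ of the period, ${\rm e}^{it}$ is at distance at least $\epsilon/D$ from the roots of $h$. For such $t$, and complex $\tau$ with $\vert\tau\vert\leq\epsilon/(4D^2)$, factoring $h$ gives
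\[
\vert f(t+\tau)\vert\leq{\rm e}^{D\vert\tau\vert}\Big(1+\frac1{2D}\Big)^{2D}\vert f(t)\vert\leq4\vert f(t)\vert .
\]
By Cauchy's estimates and stationarity, with probability at least $1-C\epsilon$ we have $\vert f^{(j)}(0)\vert\leq4\,j!\,(4D^2/\epsilon)^j\vert P(\x)\vert$ for all $j$. As before, (\ref{median}) gives $\vert\nabla^jP(\x)\vert\leq(CD^4/\epsilon)^j\vert P(\x)\vert$ for $1\leq j\leq D$, outside a set of probability $C\epsilon$. This gives the second bound.

{\it Step 2: construction of $Y$.} Let $q$ be the least even integer with $q\geq\log_2(1/\zeta)$, so that $q\geq4$. We first construct a rational random vector $\xi\in\R^N$ with the Gaussian moments up to order $2Dq$.

For $N=1$, round the $2Dq+1$ Gauss--Hermite nodes to $(Dq)^C$ bits and take the interpolatory weights, which remain positive. Then add one independent coordinate at a time. After each addition, replace the weights by a basic nonnegative solution of the linear moment equations. In this way $\xi$ has at most $(N+1)^{2Dq}$ values.

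Let $R$ be the least perfect square with $R\geq(288q/s^2)^2$. Put $Y=R^{-1/2}(\xi_1+\cdots+\xi_R)$, where the $\xi_i$ are independent copies of $\xi$. The moments and the running time are as stated.

{\it Step 3: comparison of $Y$ with $\gamma$.} Put $W=M+1/\zeta$, and let $Z$ be either $M$ or $P^2$. We claim that
\begin{equation}\label{hybrid}
\big\vert\E(Z/W)(Y)-\E(Z/W)(\gamma)\big\vert\,\leq\,\zeta .
\end{equation}
Fix any $\x$, and regard $F,W,Z$, evaluated at $\x+\y/\sqrt R$, as polynomials in $\y$. Let $\bar F$ be the Gaussian mean of $F$. A derivative in $\y$ shifts the entries of $F$ and multiplies them by $1/(s\sqrt R)$. So (\ref{hyper}) gives $\Vert\Pi_iF\Vert_2\leq(s^2R)^{-i/2}\vert\bar F\vert$. With $\tau=\sqrt{2q/(s^2R)}\leq1/2$ it follows that
\[
\Vert F-\bar F\Vert_{2q}\,\leq\,\sum_{i\geq1}\tau^i\vert\bar F\vert\,\leq\,2\tau\vert\bar F\vert .
\]
Put $W_0=\vert\bar F\vert^2+1/\zeta$ and $\Delta=1-W/W_0$. Then $\Vert\Delta\Vert_q\leq4\tau+4\tau^2\leq6\tau\leq\frac12R^{-1/4}$. Moreover
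\[
\frac ZW\,=\,\frac Z{W_0}\sum_{i=0}^{q-1}\Delta^i+\frac ZW\,\Delta^q .
\]
The first term on the right is a polynomial of degree at most $2Dq$. The second lies between $0$ and the polynomial $\Delta^q$, whose degree is also at most $2Dq$. Hence replacing a Gaussian $\y$ by $\xi$ changes $\E(Z/W)$ by at most $\E\Delta^q\leq2^{-q}R^{-q/4}\leq\zeta/R$. Replacing the $R$ summands one at a time proves (\ref{hybrid}).

{\it Step 4: conclusion.} With $Z=M$, (\ref{Mbound}) and (\ref{hybrid}) give
\[
\E(M/W)(Y)\leq16D\Pr(\vert P(\gamma)\vert>1)+3\zeta .
\]
Since $M/W\geq1/2$ when $\vert P\vert\geq1/\zeta$, this proves (\ref{s1}).

With $Z=P^2$, we have $Z/W\leq\zeta$ when $\vert P\vert\leq1$. We also have $Z/W\geq1-2\epsilon$ when $\vert P\vert\geq1/\zeta$ and $M\leq(1+\epsilon)P^2$. Since $0\leq Z/W\leq1$, (\ref{Mbound}) and (\ref{hybrid}) prove (\ref{s2}).\qed

\subsection{Proof of Theorems \ref{main}(a) and \ref{general}}
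By (E1) assume $\B\subset\K\subset2n^2\B$. If $\delta<1/n$, count the points of $\K$ on a grid of mesh $\delta/n$. This gives the factor $\exp(C\delta n)$ within the stated time. So assume $\delta\geq1/n$.

In Theorem \ref{main}(a), $g\geq0$ because $\G_1$ is bounded. By homogeneity $g>1+\delta$ outside $(1+3\delta)\K$. The polynomial $g^{\lceil1/\delta\rceil}$ thus shows that $\K$ is $(d\lceil1/\delta\rceil,3\delta)$-algebraic. After scaling, apply Theorem \ref{scheme} with $p=0$.

In Theorem \ref{general} it suffices to reach $\exp(C\delta n)$ for $\delta\leq1/10$, since $\delta$ can then be divided by a constant. Consider the convex body
\[
\mathcal{K}=\Big\{(\a,\x):\ \a\in\tfrac n{n+1}\K,\ \ \a+\x\in\K,\ \ \a-\delta\x\in\K\Big\}.
\]
Its nonempty fibers $\L_\a=(\K-\a)\cap\delta^{-1}(\a-\K)$ lie between $\B/(n+1)$ and $4n^2\B$, and have volume at most $\vol(\K)$.

The barycenter $\mathbf{b}$ of $\K$ lies in $\frac n{n+1}\K$, because $0\in\K$ and $\mathbf{b}-\K\subset n(\K-\mathbf{b})$. Milman and Pajor \cite{mp} proved that
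\[
\vol(A)\,\vol(A')\leq\vol(A+A')\,\vol(A\cap(-A'))
\]
for convex bodies $A,A'$ with barycenter $0$. With $A=\K-\mathbf{b}$ and $A'=A/\delta$, this gives $\vol(\L_{\mathbf{b}})\geq(1+\delta)^{-n}\vol(\K)$. By Theorem \ref{scheme}, applied after scaling $\x$, it remains to show that each $\L_\a$ is $(Cd\,\delta^{-2}\log(2m),\delta)$-algebraic.

Let $\phi$ be the increasing affine map from $[-1/\delta,1]$ onto $[-1,1]$. At distance at least $\delta$ from that interval, $\vert\phi\vert\geq1+\delta^2$. Let $\nu$ be the least even integer with $(1+\delta^2)^\nu\geq4m$.

(a) Discard the zero polynomials. As $\a$ is an interior point, convexity gives $g_i(\a)<0$. Put $h_i(\x)=1+g_i(\a+\x)/\vert g_i(\a)\vert$, which is convex and vanishes at $0$. Then $\L_\a$ is the set where the $2m$ polynomials $h_i(\x)$ and $h_i(-\delta\x)$ are at most $1$. By convexity $\delta h_i(\x)+h_i(-\delta\x)\geq0$, so on $\L_\a$ they all take values in $[-1/\delta,1]$. Again by convexity, outside $(1+\delta)\L_\a$ one of them exceeds $1+\delta$. Hence the average of $\phi(h)^\nu$ over these $2m$ polynomials $h$ satisfies (\ref{alg}).

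(b) The kernel of $S(\a)$ at an interior point is contained in that of every $S(\x)$, so we may assume $S(\a)\succ0$. The matrix
\[
H(\x)=S(\a)^{-1/2}\big(S(\a)-S(\a+\x)\big)S(\a)^{-1/2}
\]
is linear in $\x$, and $\L_\a$ is the set where its spectrum lies in $[-1/\delta,1]$. Hence $\frac1m{\rm trace}\,\phi(H(\x))^\nu$ satisfies (\ref{alg}).\qed

\subsection{Proof of Theorem \ref{main}(b)}
Again it suffices to reach $\exp(C\delta n)$. Replacing $g$ by a sum of copies of $g$ in disjoint variables raises $\int\exp(-g)$ to the corresponding power. So by (\ref{laplace}) we may assume $\log(n+1)\leq\delta n$.

We first note that $\G_1$ lies in a ball whose radius has polynomial bit size. The rational matrix $H=\E\nabla^2g(\gamma)$ is positive definite, since otherwise $g$ would be affine in some direction. For $\x\in\G_1$, the polynomial $t\mapsto\E g(\gamma+t\x)$ is bounded by $C_d(1+\E g(\gamma))$ on $[-1,1]$. So the same type of bound holds for its coefficient $\frac12\x^TH\x$.

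Next we compute an analogue of the classical $\ell$-position, which is also used in \cite{dv}. By (E2), maximize $\log\det A$ within $1$ over the convex set $\{A\succeq0:\E g(A\gamma)\leq1\}$, and replace $g$ by $g\circ A$. Then $\E g(\gamma)\leq1$, and by homogeneity every nondegenerate centered Gaussian vector $Z$ satisfies
\[
\tfrac12\log\det{\rm Cov}(Z)\,\leq\,1+\tfrac nd\log\E g(Z).
\]
For $\x\in\G_1$ take $Z=\gamma+t\xi\x$, with $\xi$ an independent standard scalar Gaussian. Then $\E g(Z)$ is an even polynomial in $t$, bounded by $C_d$ on $[-1,1]$, hence at most $1+C_dt^2$ there. With $t^2=1/n$ we obtain $\log(1+\vert\x\vert^2/n)\leq C_d$. So after a scaling,
\[
\G_1\subset\sqrt{\delta n}\,\B,\qquad\E g(\gamma)\leq b^d,
\]
where $b\geq1$ depends only on $d$ and $\delta$. Polar coordinates and Jensen's inequality give $\vol(\G_1)\geq\vol(\sqrt n\,\B/b)\geq b^{-n}$.

Choose $\epsilon\leq\delta$ with $\epsilon\log(b\sqrt{2\pi/\epsilon})\leq\delta$, so that $\epsilon\vert I(\G_1)\vert\leq\delta n$. Choose $\ell$ with $\theta^\ell b\leq\delta$, and take $k$ from Lemma \ref{mult}. These parameters depend only on $d$ and $\delta$. Consider
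\[
\min\,\big\{J(w):\ w\mbox{ a polynomial control of degree}\leq k,\ \ \E g(Q_w)\leq(1+2\epsilon)^d\big\}.
\]
This convex program has polynomial size, and its expectations are computed exactly from Gaussian moments. By Lemmas \ref{exist} and \ref{mult}, it has a point with $\Vert Q_w\Vert_g\leq1+\epsilon$ and cost at most $(1+\epsilon)^2(I(\G_1)+\delta n)$. So (E2) returns a feasible $w$ with $J(w)\leq I(\G_1)+C\delta n$. For this control $\Vert X_w\Vert_g\leq1+3\delta$. Together with Lemma \ref{sound}(b), this gives
\begin{equation}\label{estimate}
\Big\vert\,\theta^{-2}J(w)+\frac nd\log\E g(X_w)-I(\G_1)\Big\vert\,\leq\,C\delta n ,
\end{equation}
which is the required approximation.\qed

\subsection{Proof of Corollary \ref{lj}}
Parametrize the admissible forms by the Gram matrices of $\z^T\nabla^2g(\x)\z$ in the basis $(z_i\x^\alpha)_{\vert\alpha\vert=d/2-1}$. They form a convex set $\mathcal{F}$ in a rational linear space. Its outer and inner radii have polynomial bit size. Indeed $0\leq g\leq1$ on the symmetric convex hull of the points, and a small multiple of $\vert\x\vert^d$ has a positive definite Gram matrix.

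Run the ellipsoid method. If the current point is not interior to $\mathcal{F}$, use a separating half-space. Otherwise its form $g$ is convex and positive definite, and we compute $w$ satisfying (\ref{estimate}). Apply to every other form $g'$ the copying and the change of variables that were applied to $g$; these operations are linear in $g'$. Discard the half-space $\E g'(X_w)\leq\E g(X_w)$. By Lemma \ref{sound}(b) and (\ref{estimate}), every discarded form has volume at least $\exp(-C\delta n)$ times that of $g$.

Let $g^*$ be any admissible form. All forms in $(1-\delta)g^*+\delta\mathcal{F}$ have volume at most $(1-\delta)^{-n/d}$ times that of $g^*$. After polynomially many steps the ellipsoid is too small to contain this set, so one of its points has been discarded by a cut of the second kind. The iterate with the least estimated volume is therefore optimal within $\exp(C\delta n)$. Finally divide $\delta$ by a constant.\qed

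\subsection{Proof of Theorem \ref{threshold}}
(a) These forms are convex, as observed by Blekherman \cite{blekherman}. Indeed, after scaling, $g=\vert\x\vert^d+f$ with $\vert f\vert\leq1/(d-1)$ on the unit sphere. By Banach's theorem \cite{banach}, a form and its symmetric multilinear form have the same norm on a Euclidean space. So on the sphere $\nabla^2f\succeq-d\,I_n$, whereas $\nabla^2\vert\x\vert^d\succeq d\,I_n$. Now apply Theorem \ref{main}(b) and \cite{dfk}.

(b) Here constants may depend on $d$ and $\kappa$. Fix rationals $a>1/(d-1)$ and $b>0$ with $1+a\leq\kappa(1-a-b)$. Let $f\geq0$ be a quartic form on $\R^p$ whose maximum $\mu$ on the unit sphere is at most $1$. For $\x=(\y,\z)\in\R^p\times\R^{n-p}$ define the form
\[
g(\x)\,=\,\vert\x\vert^d+a\,{\rm Re}\,(\vert\z\vert+i\vert\y\vert)^d-b\,\vert\x\vert^{d-4}f(\y).
\]
On the unit sphere, with $\vert\y\vert=\sin t$, it equals $h(\y)=1+a\cos(dt)-bf(\y)$. So $\kappa(g)\leq\kappa$. Let
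\[
\Phi(\mu)=\max_{0\leq t<\pi/2}\Big[\log\cos t-\frac1d\log\big(1+a\cos(dt)-b\mu\sin^4t\big)\Big].
\]
At $t=0$ the bracket does not depend on $\mu$, its first derivative vanishes, and its second derivative is $ad/(1+a)-1>0$. Hence the maximizers stay in a compact subset of $(0,\pi/2)$, uniformly in $\mu\in[0,1]$. It follows that $\Phi(\mu')-\Phi(\mu)\geq c(\mu'-\mu)$ for $0\leq\mu\leq\mu'\leq1$.

The ratio $\vol(\G_1)/\vol(\B)$ is the mean of $g^{-n/d}$ on the sphere, that is,
\[
c_{n,p}\int_{\vert\y\vert<1}(1-\vert\y\vert^2)^{(n-p-2)/2}\,h(\y)^{-n/d}\,d\y,\qquad\log c_{n,p}=O(p\log n).
\]
The function $\frac12\log(1-\vert\y\vert^2)-\frac1d\log h(\y)$ has maximum $\Phi(\mu)$. It is $C$-Lipschitz near a maximizer, because $\vert\nabla f\vert\leq4$ on the unit ball. Bounding the integral above by means of this maximum, and below by its part over a ball of radius $1/n$, we get
\[
\log\frac{\vol(\G_1)}{\vol(\B)}\,=\,n\,\Phi(\mu)+O(p\log n).
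\]
So an approximation of the volume within $\exp(E)$ determines $\mu$ within $O((E+p\log n)/n)$, in polynomial time.

Given a graph on $p$ vertices with clique number $\omega$, let $f=2\sum y_i^2y_j^2$, summed over the edges. By Motzkin and Straus \cite{ms}, $\mu=1-1/\omega$. With $E=n^{1-\alpha}$ and $n=p^{\lceil4/\alpha\rceil}$, the error is $o(p^{-2})$, which determines $\omega$. This proves NP-hardness.

With $E=\delta_0n$, $\delta_0$ small and $n=p^2$, the error is at most $1/8$ for large $p$. Given a matrix $A\neq0$, start from $f(\y)=\Vert A\y\Vert_4^4/({\rm trace}\,A^TA)^2$, and double $f$ as long as the estimate of $\mu$ is at most $3/8$. This keeps $\mu\leq1$ and stops, after logarithmically many steps, with $\mu\geq1/4$. We have then approximated $\Vert A\Vert_{2\to4}$ within a constant factor. Barak et al. \cite{barak} proved that, under the Exponential Time Hypothesis, this cannot be done in polynomial time.\qed

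\end{document}
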